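# A SCALE INVARIANT STOCHASTIC BFGS METHOD WITH NEARLY OPTIMAL SAMPLE COMPLEXITY FOR CONVEX LOSSES WITH A STABLE HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference of two stochastic gradients computed from one sample can make a method insensitive to the scale of the objective. We show that such differences can remove the scales of all $n$ directions, at a sample cost nearly linear in $n$. The sampled losses are assumed convex, with possibly singular Hessians. The mean Hessian stays within a factor $\chi$ of an unknown matrix. Relative to that matrix, the sampled curvatures and the noise at the minimizer are sub-exponential, with constants $K$ and $\sigma$.

Our starting point is that the classical BFGS update with a frozen gradient is a follow-the-leader algorithm. Combined with a Barzilai-Borwein step, it reaches accuracy $\epsilon$ with high probability from $\tilde O(\chi^5(K^2n+\sigma^2/\epsilon))$ samples. It uses at most two gradients per sample, and the condition number enters only through its logarithm. A tuning-free version attains the optimal asymptotic covariance, and its leading error term is identified after $n\cdot\mathrm{poly}(\chi,K,\log)$ samples. A lower bound shows that the dependence on $n$ is optimal up to logarithms. With Hessian-vector products, the convergence analysis extends to self-concordant objectives.

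*2020 Mathematics Subject Classification.* 90C53, 90C15, 90C60.

*Key words and phrases.* stochastic quasi-Newton method, Barzilai-Borwein method, scale invariance, high probability convergence, sample complexity.

## 1. INTRODUCTION

The problem studied here is

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\mathbb E\,F(x,\xi), \tag{1.1}$$

where each $F(\cdot,\xi)$ is convex and twice continuously differentiable. We write $x^*$ for the minimizer and $f^*=f(x^*)$. A method may draw independent samples $\xi$ and evaluate $g(x,\xi)=\nabla F(x,\xi)$ at no more than two points per sample. In particular, it can form

$$y=g(x+s,\xi)-g(x,\xi). \tag{1.2}$$

Nikolovski and Stojkovska [19] use (1.2) to insert a Barzilai-Borwein (BB) step [3] into a momentum method. Without noise, their iterates do not change when $f$ is multiplied by a positive constant. Under additive noise they prove a high probability bound of order $N^{-1/2}$, up to logarithms, for the smallest squared gradient norm in $N$ steps. However, a scalar step absorbs only one scale, and both their admissible learning rate and their bound depend on the condition number. We ask whether (1.2) can absorb every scale of the problem, and how many samples this takes.

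Averaged stochastic approximation [21] attains the optimal asymptotic covariance [6]. The finite-sample results that approach this accuracy, such as streaming SVRG [7], accelerated least squares [11] and ROOT-SGD [15], need an initial number of samples polynomial in the condition number.

Stochastic quasi-Newton methods were introduced to reduce this cost, starting with the online BFGS method [23]. Their standard analyses impose or enforce eigenvalue bounds on the matrices [5, 16, 24], and so show no gain over stochastic gradients. Global bounds that do reflect the learning of curvature are known for exact gradients; see [22].

Stochastic Newton methods either solve their linear systems at a cost that depends on the condition number [1], or use entire sampled Hessians [17]. In general, forming such an approximation directly takes order $n$ samples and $n$ differences for each of them, although one difference suffices when the sampled Hessians have rank one. Finally, full-matrix online methods [10, 14] give rates of order $n\ln N/N$ under curvature conditions, with constants that involve bounds on the domain and the gradients.

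We prove the following, under the assumptions summarized in the abstract and stated in Section 4.1.

1. The BFGS update, run with a frozen gradient and one sample per pair, finds a direction well aligned with the Newton direction from $\tilde O(n)$ samples when $\chi$ and the relative second moment of the curvature are bounded (Theorem 1).
2. The resulting method reaches $f-f^*\le\epsilon$ with high probability from $\tilde O(\chi^5(K^2n+\sigma^2/\epsilon))$ samples (Theorem 2). Here $\tilde O$ hides logarithms, including that of the condition number. Every strictly convex quadratic $f$ has $\chi=1$.
3. With parameters that depend only on $n$ and the budget $N$, the gradient at the output equals minus a sample mean of the noise at $x^*$, up to a remainder of smaller order than $\sigma/\sqrt N$. This holds once $N\ge n\cdot\mathrm{poly}(\chi,K,\log)$ (Theorem 3 and Corollary 1).
4. For a self-concordant $f$, with local moment bounds and sampled Hessian-vector products, no global constant $\chi$ is needed for convergence (Theorem 4).
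5. Every method needs order $n$ samples, already on quadratics, and Theorem 1 is optimal there up to a logarithm (Theorem 5).

To our knowledge, these are the first such guarantees for a stochastic quasi-Newton method with single-sample curvature pairs of arbitrary rank.

Section 2 derives the inequality on which the analysis rests. Section 3 presents the method and its invariance. Section 4 contains the convergence analysis, Section 5 the lower bound, and Section 6 concluding remarks.

## 2. THE BFGS METHOD WITH A FROZEN GRADIENT

Given $B_j\succ0$ and a pair with $s_j^Ty_j>0$, the BFGS formula

$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+z_jz_j^T,\qquad z_j=\frac{y_j}{\sqrt{s_j^Ty_j}}, \tag{2.1}$$

gives $B_{j+1}\succ0$ with $B_{j+1}s_j=y_j$. If $s_j^Ty_j=0$, we set $B_{j+1}=B_j$ and $z_j=0$.

Fix a vector $m\ne0$, which will be a gradient estimate, and take every $s_j$ to be a nonzero multiple of

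$$u_j=\frac{B_j^{-1}m}{m^TB_j^{-1}m}. \tag{2.2}$$

Guo and Lewis [9] studied repeated BFGS updates at a fixed point in the deterministic case, and the Hessian-action update of [8] is related. With noisy pairs, $B_j$ need not approach the Hessian. The next lemma controls the directions $u_j$ instead. Put

$$G_j=B_1+\sum_{i<j}z_iz_i^T,\qquad \rho_j=z_j^TG_{j+1}^{-1}z_j\in[0,1).$$

**Lemma 1.** *The vector $u_j$ minimizes $u^TG_ju$ on the hyperplane $m^Tu=1$. Moreover,*

$$\sum_{j=1}^T(1-\rho_j)(z_j^Tu_j)^2\le\min_{m^Tu=1}u^TG_{T+1}u,\qquad \sum_{j=1}^T\rho_j\le\ln\frac{\det G_{T+1}}{\det B_1}. \tag{2.3}$$

*Proof.* Since $B_js_j$ is parallel to $m$, the subtracted term in (2.1) equals $mm^T/(m^TB_j^{-1}m)$. Hence $G_j-B_j$ is a multiple of $mm^T$, and the two quadratic forms differ by a constant on the hyperplane. The minimizer for $B_j$ is (2.2), which proves the first claim.

Let $\beta=z_j^TG_j^{-1}z_j$. For $u$ in the hyperplane, optimality of $u_j$ gives

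$$u^TG_{j+1}u=u_j^TG_ju_j+(u-u_j)^TG_j(u-u_j)+(z_j^Tu)^2 .$$

Writing $z_j^Tu_j=z_j^T(u_j-u)+z_j^Tu$ and applying the Cauchy-Schwarz inequality,

$$(z_j^Tu_j)^2\le(1+\beta)\big[(u-u_j)^TG_j(u-u_j)+(z_j^Tu)^2\big].$$

So the minimum value increases by at least $(z_j^Tu_j)^2/(1+\beta)$ in step $j$. Also

$$1-\rho_j=\frac1{1+\beta}=\frac{\det G_j}{\det G_{j+1}}.$$

Summing over $j$, and using $\rho_j\le-\ln(1-\rho_j)$, gives (2.3). □

Once the first claim is known, the rest is the familiar argument for online ridge regression and follow-the-leader [2, 10]. Nesterov uses a similar determinant argument for a deterministic variable metric method [18, Section 7.4].

To apply the lemma to (1.2), define

$$M(x,x',\xi)=\int_0^1\nabla^2F(x+\tau(x'-x),\xi)\,d\tau\succeq0 .$$

A same-sample pair satisfies $y_j=M_js_j$ with $M_j=M(x,x+s_j,\xi_j)$. The Cauchy-Schwarz inequality for the form $M_j$ gives

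$$z_jz_j^T\preceq M_j,\qquad (z_j^Tu_j)^2=u_j^TM_ju_j, \tag{2.4}$$

also when $s_j^Ty_j=0$. Thus BFGS accumulates lower models of the losses $u^TM_ju$, each exact at the point where it was built.

## 3. NEW QUASI-NEWTON METHOD

Every batch below consists of fresh independent samples.

**Algorithm 1.** Sweep$(x,m,B_1)$

1. Set $h=m^TB_1^{-1}m$.
2. For $j=1,\dots,T$: set $s_j=-hu_j$, draw $\xi_j$, set $y_j=g(x+s_j,\xi_j)-g(x,\xi_j)$, and update $B_j$ by (2.1).
3. Draw $J$ uniformly from $\{1,\dots,T\}$. Return $s_J$ and $G_{T+1}$.

**Algorithm 2.** Stochastic BFGS with BB steps

1. **input:** $x_1$, $B_0\succ0$, integers $R,T$, and $\mu>0$. Set $W_1=B_0$.
2. For $k=1,\dots,R$:
   - Let $m_k$ be the average of $g(x_k,\xi)$ over $T$ samples.
   - Set $(d_k,\hat G_k)=\text{Sweep}(x_k,m_k,W_k)$ and $W_{k+1}=\hat G_k/2$.
   - Let $\bar g_k$ and $\bar y_k$ be averages of $g(x_k,\xi)$ and $g(x_k+d_k,\xi)-g(x_k,\xi)$, over $T$ samples each. Set
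   $$x_{k+1}=x_k-\mu\,\frac{d_k^T\bar g_k}{d_k^T\bar y_k}\,d_k. \tag{3.1}$$
3. Return $x_{R+1}$.

If the denominator in (3.1) vanishes, no move is made. If $m_k=0$, the round is *idle*: $x_{k+1}=x_k$ and $\hat G_k=W_k$.

Formula (3.1) applies the BB step $d_k^Td_k/d_k^T\bar y_k$, damped by $\mu$ as in [19], to the component of $\bar g_k$ along $d_k$. The algorithm uses at most $4RT$ samples. Because $G_{T+1}-B_{T+1}$ has rank at most one, all inverses can be maintained with $O(n^2)$ operations per sample.

The last algorithm uses the control variate of SVRG [7, 12] to sharpen the statistical error.

**Algorithm 3.** Refinement

1. Run Algorithm 2 and call its output $\bar x$.
2. Let $\bar m$ be the average of $g(\bar x,\xi_i)$ over $S$ samples $\xi_1,\dots,\xi_S$.
3. Run Algorithm 2 from $\bar x$ and $B_0$ with the stochastic gradient $\tilde g(x,\xi)=g(x,\xi)-g(\bar x,\xi)+\bar m$. Return its output $\hat x$.

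The correction cancels in differences of $\tilde g$, so each sample is still evaluated at no more than two points.

### 3.1. Scale invariance of the method

Replace $F(x,\xi)$ by $\omega F(Px,\xi)$, with $\omega>0$ and $P$ invertible. Replace $x_1$ by $P^{-1}x_1$ and $B_0$ by $\omega P^TB_0P$. Substitution in each line of the algorithms shows inductively that

$$B\mapsto\omega P^TBP,\qquad (m,y)\mapsto(\omega P^Tm,\omega P^Ty),\qquad h\mapsto\omega h,\qquad (s,x)\mapsto(P^{-1}s,P^{-1}x).$$

The method is therefore invariant along every sample path. The choice $B_0=\|g(x_1,\xi_0)\|I$, when nonzero, corresponds to the initial step in [19] and transforms correctly under $F\mapsto\omega F$. If $B_0$ is left untransformed, our bounds change only through a logarithm.

## 4. CONVERGENCE ANALYSIS

### 4.1. Assumptions

Write $\|v\|_A^2=v^TAv$ and $\|X\|_{L_p}=(\mathbb E|X|^p)^{1/p}$.

**(A1)** The samples are independent and identically distributed. Each $F(\cdot,\xi)$ is convex and $C^2$. The function $f$ is $C^2$, with $\nabla f=\mathbb E g$ and $\nabla^2f=\mathbb E\nabla^2F$.

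**(A2)** There are $A\succ0$ and $\chi\ge1$ such that $A\preceq\nabla^2f(x)\preceq\chi A$ for all $x$.

**(A3)** There is $K\ge1$ such that, for all $p\ge2$,
$$K_p:=\sup_{x,\ v\ne0}\frac{\|v^T\nabla^2F(x,\xi)v\|_{L_p}}{v^TAv}\le Kp .$$

**(A4)** There is $\sigma\ge0$ such that $\big\|\,\|g(x^*,\xi)\|_{A^{-1}}\big\|_{L_p}\le\sigma p$ for all $p\ge2$.

The matrix $A$ is unknown to the method. Assumption (A2) is a form of Hessian stability [13]. The best $\chi$ is the condition number of $f$ in the best linear coordinates.

The model of [19], with independent identically distributed noise, is the case $F(x,\xi)=f(x)+\xi^Tx$, where one may take $K=\chi$. Another example is $F=\psi(Ux-b)$, where $I\preceq\nabla^2\psi\preceq\chi I$ and $U$ is a Gaussian matrix with arbitrary correlations and $A=\mathbb E\,U^TU\succ0$. Here $K=O(\chi)$, however badly $A$ is conditioned.

By Minkowski's inequality, each $M=M(x,x',\xi)$ satisfies

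$$A\preceq\mathbb EM\preceq\chi A,\qquad \|v^TMv'\|_{L_p}\le K_p\|v\|_A\|v'\|_A. \tag{4.1}$$

For $v\ne v'$, normalize both vectors and use $2|v^TMv'|\le v^TMv+v'^TMv'$. With $M=M(x^*,x,\xi)$ we also have

$$g(x,\xi)-\nabla f(x)=(M-\mathbb EM)(x-x^*)+g(x^*,\xi). \tag{4.2}$$

By Section 3.1 we may take $A=I$ in the proofs. In that case

$$\|x-x^*\|^2\le2(f(x)-f^*)\le\|\nabla f(x)\|^2\le2\chi(f(x)-f^*). \tag{4.3}$$

Throughout, $\Delta_k=f(x_k)-f^*$, and $C$ denotes a sufficiently large absolute constant that may change between occurrences.

### 4.2. Analysis of one sweep

We measure a direction $d$ by

$$c(d)=\frac{(m^Td)^2}{\|m\|_{A^{-1}}^2\|d\|_A^2}\in[0,1],$$

the squared cosine between $d$ and $A^{-1}m$ in the inner product of $A$. Put $c_j=c(u_j)$ and $X_j=u_j^TM_ju_j/\|u_j\|_A^2$. Taking $u=A^{-1}m/\|m\|_{A^{-1}}^2$ in (2.3) and using (2.4) gives

$$\sum_{j=1}^T\frac{(1-\rho_j)X_j}{c_j}\le v^TG_{T+1}v,\qquad v=\frac{A^{-1}m}{\|m\|_{A^{-1}}},\quad\|v\|_A=1. \tag{4.4}$$

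**Theorem 1.** *Let (A1) and (A2) hold, and let $K_p<\infty$ for some $p\ge2$. Fix $x$, $m\neq0$ and $B_1\succ0$, and put*

$$b=\lambda_{\max}(A^{-1}B_1),\qquad D=\ln\det(I+\chi TAB_1^{-1}).$$

*The direction $d$ returned by Algorithm 1 satisfies*

$$\mathbb E\,c(d)\ge\frac{\big(1-K_p(D/T)^{1-1/p}\big)_+^2}{\chi+b/T}.$$

*Proof.* By (2.4) and (4.1), $\mathbb EG_{T+1}\preceq B_1+\chi TA$. Concavity of $\ln\det$ and (2.3) give $\mathbb E\sum_j\rho_j\le D$.

Let $\mathbb E_j$ denote conditional expectation just before $\xi_j$ is drawn, and put $Y_j=X_j/\mathbb E_jX_j$. Since $\mathbb E_jX_j\ge1$, we have $Y_j\le X_j$, $\mathbb E_jY_j=1$ and $\|Y_j\|_{L_p}\le K_p$. Hölder's inequality and $\rho_j\le1$ give

$$\mathbb E\sum_j(1-\rho_j)Y_j\ge T-K_pT^{1/p}D^{1-1/p}.$$

On the other hand, by the Cauchy-Schwarz inequality and (4.4),

$$\Big(\mathbb E\sum_j(1-\rho_j)Y_j\Big)^2\le\mathbb E\sum_j\frac{(1-\rho_j)X_j}{c_j}\cdot\mathbb E\sum_jY_jc_j\le(b+\chi T)\,\mathbb E\sum_jc_j .$$

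The last step uses that $c_j$ is determined before $\xi_j$ is drawn. Finally, $\mathbb E\sum_jc_j=T\,\mathbb Ec(d)$. □

In particular, $T\ge\max\{b,4K_2^2D\}$ gives $\mathbb Ec(d)\ge1/(8\chi)$, and $D$ is at most $n$ times a logarithm. If $\chi=1$, (A3) holds and $T\ge e^2D$, the choice $p=\ln(T/D)$ gives

$$1-\mathbb Ec(d)\le\frac{2eKD\ln(T/D)+b}{T}.$$

If the differences are replaced by the products $\nabla^2F(x,\xi_j)s_j$, the theorem applies to the quadratic model at $x$. It then holds with $\chi=1$ and $A=\nabla^2f(x)$ wherever that matrix is positive definite, with $K_p$ measured at $x$ alone.

### 4.3. High probability analysis

We first collect the concentration bounds. Here $\mathbb E_i$ denotes conditional expectation before the $i$-th variable is revealed, and all moment bounds are conditional.

**Lemma 2.** *Let $t>0$.*

*(a) If $Z_1,\dots,Z_T$ are martingale differences in a Euclidean space, $\mathbb E_i\|Z_i\|^p\le(Lp)^p$ for all $p\ge2$, and $t\le T$, then with probability at least $1-2e^{-t}$,*
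$$\Big\|\frac1T\sum_iZ_i\Big\|\le12L\sqrt{t/T}.$$

*(b) If $M_1,\dots,M_T\succeq0$ are adapted, $\|v^TM_iv\|_{L_p}\le Kp$ for all unit $v$ and $p\ge2$, and $3n+t\le T$, then with probability at least $1-e^{-t}$,*
$$\Big\|\frac1T\sum_i(M_i-\mathbb E_iM_i)\Big\|\le\varepsilon:=48K\sqrt{(3n+t)/T}.$$

*(c) If finitely many $Y_i\in[0,1]$ are adapted, then with probability at least $1-e^{-t}$,*
$$\sum_iY_i\ge\frac12\sum_i\mathbb E_iY_i-t.$$

*Proof.* Pinelis [20, Theorem 3.3] shows that if $\sum_i\mathbb E_i\|Z_i\|^p\le p!\,\Gamma^{p-2}V/2$ for all integers $p\ge2$, then

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2V+2\Gamma r}\Big).$$

For (a), use $p^p\le e^pp!$ and take $\Gamma=eL$, $V=2Te^2L^2$ and $r=\sqrt{2Vt}+2\Gamma t$.

For (b), apply (a) with $L=2K$, and with $3n+t$ in place of $t$, to the quadratic forms on a $1/4$-net of the unit sphere with at most $9^n$ points. The operator norm is at most twice the maximum over the net.

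For (c), the inequality $e^{-y}\le1-y/2$ on $[0,1]$ shows that $\exp\sum_i(\frac12\mathbb E_iY_i-Y_i)$ is a supermartingale. Markov's inequality completes the proof. □

The next lemma shows that a fixed fraction of the rounds produce a useful direction. Halving the matrix removes any initial overestimate, while the determinant terms of successive sweeps telescope. We let the reference matrix vary for use in Section 4.4.

**Lemma 3.** *Suppose that a matrix $A_k\succ0$ is determined before round $k$, and that the matrices $M_j$ of its sweep satisfy (4.1) conditionally, with $A_k$ in place of $A$ and $K_p\le Kp$. Let $\kappa^{-1}A_1\preceq B_0\preceq\kappa A_1$, $t\ge1$, and*

$$T\ge CK^2(n+t),\qquad R\ge C\big(t+\ln(\kappa\chi T)\big).$$

*Call round $k$ good if it is idle or if $c(d_k)\ge c_0:=1/(90\chi)$, where $c$ is computed from $A_k$ and $m_k$. Outside an event of probability $(R+2)e^{-t}$, the following holds: if $\frac23A_k\preceq A_{k+1}\preceq\frac32A_k$ for all $k<R$, then at least $R/8$ rounds are good.*

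*Proof.* By (2.4) and Lemma 2(b), outside an event of probability $Re^{-t}$ we have $\hat G_k\preceq W_k+2\chi TA_k$ for every $k$. Then $b_k=\lambda_{\max}(A_k^{-1}W_k)$ satisfies $b_{k+1}\le\frac34(b_k+2\chi T)$, so that

$$b_k\le(3/4)^{k-1}\kappa+6\chi T .$$

With $k_0=\lceil4\ln\kappa\rceil$, it follows that

$$\hat G_k\preceq9\chi TA_k\qquad(k>k_0). \tag{4.5}$$

Since $W_{k+1}=\hat G_k/2$ and $A_R\preceq(3/2)^{R-1}\kappa B_0$,

$$\sum_{k=1}^R\ln\frac{\det\hat G_k}{\det W_k}=n(R-1)\ln2+\ln\frac{\det\hat G_R}{\det B_0}\le n\big(R\ln3+\ln(9\chi T\kappa)\big)\le2nR. \tag{4.6}$$

Call a step of a sweep *poor* if $c_j<c_0$. This event is determined before $\xi_j$ is drawn. Put $\theta=4K^2$, so that $\mathbb E_jX_j^2\le\theta$. Since $\min(X,\theta)\ge X-X^2/(4\theta)$, we have $\mathbb E_j\min(X_j,\theta)\ge3/4$. Moreover,

$$\min(X_j,\theta)\,\mathbf 1_{\rm poor}\le c_0\frac{(1-\rho_j)X_j}{c_j}+\theta\rho_j .$$

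Sum this over all steps of all rounds $k>k_0$. By (4.4), (4.5), (2.3) and (4.6), the right side totals at most $RT/10+2\theta nR$.

Let $\mathcal P$ be the number of poor steps in these rounds. Lemma 2(c), applied to $\min(X_j,\theta)\mathbf 1_{\rm poor}/\theta$, gives, outside an event of probability $e^{-t}$,

$$\tfrac38\mathcal P\le RT/10+\theta(2nR+t)\le RT/10+RT/12 .$$

Hence $\mathcal P\le RT/2$.

Given a sweep, the probability that its round is good is the fraction of its steps that are not poor. These conditional probabilities sum to at least $R/2-k_0$. A last application of Lemma 2(c) gives at least $R/4-k_0/2-t\ge R/8$ good rounds. □

We can now state the main convergence result.

**Theorem 2.** *Let (A1)–(A4) hold and let $\kappa^{-1}A\preceq B_0\preceq\kappa A$. Let $\delta\in(0,1)$, $t=\ln(9R/\delta)$, and suppose that*

$$\mu\le\frac1{2\chi},\qquad R\ge C\big(t+\ln(\kappa\chi T)\big),\qquad T\ge CK^2\big(\chi(n+t)+\mu Rt\big). \tag{4.7}$$

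*Put*

$$q=\exp\Big(-\frac{\mu R}{12000\chi^2}\Big),\qquad w=\frac{\mu Rt}{T}.$$

*With probability at least $1-\delta$, the output of Algorithm 2 satisfies*

$$f(x_{R+1})-f^*\le C(q\Delta_1+w\sigma^2).$$

*Proof.* Take $A=I$ and put $\eta=12\sigma\sqrt{t/T}$. By (4.7), $\varepsilon\le\sqrt{c_0}/4$. For a round that is not idle, define

$$v_k=\frac{d_k}{\|d_k\|},\qquad a_k=v_k^T\nabla f(x_k),\qquad \zeta_k=v_k^T\bar g_k-a_k,\qquad \lambda_k=\frac{d_k^T\bar y_k}{\|d_k\|^2}.$$

For an idle round, set $a_k=\zeta_k=0$ and $\lambda_k=1$. By (4.1), (4.2) and Lemma 2, each round satisfies

$$\begin{aligned}
\|m_k-\nabla f(x_k)\|&\le\varepsilon\|x_k-x^*\|+\eta,\\
|\zeta_k|&\le24K\sqrt{t/T}\,\|x_k-x^*\|+\eta,\\
1/2\le\lambda_k&\le2\chi,
\end{aligned} \tag{4.8}$$

outside an event of probability $6e^{-t}$. Apply also Lemma 3 with $A_k=I$. The total failure probability is at most $(7R+2)e^{-t}\le\delta$. The rest of the argument is deterministic.

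The step is $-\mu(a_k+\zeta_k)v_k/\lambda_k$, and $\chi\mu/\lambda_k\le1$. Therefore

$$\Delta_{k+1}\le\Delta_k+\frac{\mu}{\lambda_k}\Big[-a_k(a_k+\zeta_k)+\frac12(a_k+\zeta_k)^2\Big]=\Delta_k-\frac{\mu}{2\lambda_k}(a_k^2-\zeta_k^2). \tag{4.9}$$

In a good round,

$$|a_k|\ge\sqrt{c_0}\|m_k\|-\|m_k-\nabla f(x_k)\|\ge\sqrt{c_0}\|\nabla f(x_k)\|-2\|m_k-\nabla f(x_k)\|. \tag{4.10}$$

By (4.8) and (4.3), this gives $|a_k|+2\eta\ge\frac12\sqrt{c_0}\|\nabla f(x_k)\|$, and hence

$$a_k^2\ge c_0\Delta_k/4-4\eta^2 .$$

In every round, (4.8), (4.3) and (4.7) give

$$\mu\zeta_k^2\le2304\,\mu K^2\frac tT\Delta_k+2\mu\eta^2\le\frac{\Delta_k}{R}+2\mu\eta^2 .$$

Let $I_k$ be the indicator of a good round. Substituting these bounds in (4.9) yields

$$\Delta_{k+1}\le\Big(1-\frac{\mu I_k}{1440\chi^2}+\frac1R\Big)\Delta_k+3\mu\eta^2 .$$

Since $\sum_kI_k\ge R/8$, iteration gives $\Delta_{R+1}\le e\,q\Delta_1+3e\mu R\eta^2$, as claimed. □

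Take $\mu=1/(2\chi)$ and $R=\tilde O(\chi^3)$, with $T$ large enough for (4.7) and for $Cw\sigma^2\le\epsilon/2$. Then accuracy $\epsilon$ costs

$$4RT=\tilde O\big(\chi^5(K^2n+\sigma^2/\epsilon)\big)$$

samples. The quantities $\kappa$, $\Delta_1$ and $1/\delta$ appear only inside logarithms.

We next identify the leading statistical error. Let

$$\bar\zeta=\frac1S\sum_{i=1}^Sg(x^*,\xi_i)$$

be the unobserved mean noise of the $S$ samples in step 2 of Algorithm 3. With $\Sigma=\operatorname{Cov}g(x^*,\xi)$, we have $\mathbb E\|\bar\zeta\|_{A^{-1}}^2=\operatorname{tr}(A^{-1}\Sigma)/S$.

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose also that $\mu R\ge1$ and $S\ge T$. With probability at least $1-3\delta$, the output of Algorithm 3 satisfies*

$$\|\nabla f(\hat x)+\bar\zeta\|_{A^{-1}}^2\le C\chi^2\,(q+K^2nw)\,(q\Delta_1+w\sigma^2).$$

*Proof.* Take $A=I$ and put $r^2=q\Delta_1+w\sigma^2$. By Theorem 2 and (4.3), with probability at least $1-\delta$,

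$$\|\bar x-x^*\|\le Cr,\qquad\|\nabla f(\bar x)\|\le C\sqrt\chi\,r .$$

By (4.2) and Lemma 2, outside a further event of probability $3e^{-t}\le\delta$,

$$\bar m=\nabla f(\bar x)+\bar\zeta+\zeta',\qquad \|\bar\zeta\|\le12r,\qquad\|\zeta'\|\le C\varepsilon r .$$

In particular, $\|\bar m\|\le C\sqrt\chi\,r$.

Condition on the first two steps of the algorithm. The loss

$$\tilde F(x,\xi)=F(x,\xi)+(\bar m-g(\bar x,\xi))^Tx$$

has gradient $\tilde g$ and the same Hessians as $F$, so it satisfies (A1)–(A3). Its mean $\tilde f$ has

$$\nabla\tilde f(x)=\nabla f(x)+\bar\zeta+\zeta',\qquad\nabla\tilde f(\bar x)=\bar m .$$

Let $\tilde x$ be the minimizer of $\tilde f$. By (4.3), $\|\tilde x-\bar x\|\le\|\bar m\|$, and the initial gap is at most $\|\bar m\|^2/2$.

With $M=M(\bar x,\tilde x,\xi)$, we have $\tilde g(\tilde x,\xi)=(M-\mathbb EM)(\tilde x-\bar x)$. By (4.1), each coordinate of this vector has $L_p$ norm at most $2Kp\|\bar m\|$. Minkowski's inequality in $L_{p/2}$ then gives (A4) for $\tilde F$, with constant $2K\sqrt n\|\bar m\|$.

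Theorem 2 and (4.3), applied to $\tilde F$, give with conditional probability at least $1-\delta$

$$\|\nabla\tilde f(\hat x)\|^2\le C\chi(q+K^2nw)\|\bar m\|^2\le C\chi^2(q+K^2nw)r^2 .$$

Since $\varepsilon^2\le CK^2nw$, the term $\|\zeta'\|^2$ obeys the same bound. □

The parameters can be chosen with no knowledge of the problem.

**Corollary 1.** *Let (A1)–(A4) hold with $\sigma>0$, and let $\kappa^{-1}A\preceq B_0\preceq\kappa A$. Given a budget of $N$ samples, run Algorithm 3 with*

$$R=\lfloor(N/n)^{1/7}\rfloor,\qquad\mu=R^{-1/2},\qquad T=\lceil N/R^2\rceil,\qquad S=N-8RT .$$

*Let $\delta\in(0,1/3)$ and $\ell=\ln\big(\kappa N(1+\Delta_1/\sigma^2)/\delta\big)$. If $N\ge Cn(\chi^2K\ell)^{14}$, then $S\ge(1-16/R)N$, and with probability at least $1-3\delta$,*

$$\|\nabla f(\hat x)+\bar\zeta\|_{A^{-1}}\le\frac{\sigma}{\sqrt{NR}}. \tag{4.11}$$

*Consequently, as $N\to\infty$ for a fixed problem,*

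$$\sqrt N(\hat x-x^*)\Rightarrow\mathcal N\big(0,\ \nabla^2f(x^*)^{-1}\Sigma\,\nabla^2f(x^*)^{-1}\big).$$

*Proof.* The hypothesis gives $R\ge C(\chi^2K\ell)^2$. Also $nR^5\le T\le2N/R^2$, $t\le\ell$ and $\ln(\kappa\chi T)\le\ell$. These inequalities imply (4.7), $S\ge(1-16/R)N\ge T$, and $q\le e^{-\ell}$.

Since $w\ge1/N$, we obtain $q\le K^2nw$ and $q\Delta_1\le w\sigma^2$. Since $w\le R^{5/2}\ell/N$, the bound of Theorem 3 is at most

$$C\chi^2K^2\ell^2\sigma^2\,\frac{nR^5}{N^2}\le\frac{C\chi^2K^2\ell^2}{R}\cdot\frac{\sigma^2}{NR}.$$

The first factor is at most one if the constant in the hypothesis is large enough. This proves (4.11).

For each fixed $\delta$, the hypothesis holds for all large $N$. Moreover, $R\to\infty$ and $S/N\to1$. Thus $\sqrt N\nabla f(\hat x)\Rightarrow\mathcal N(0,\Sigma)$, and the delta method applied to $(\nabla f)^{-1}$ gives the limit. □

This is the optimal covariance of [6, 21].

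### 4.4. Self-concordant objectives

Assumption (A2) can be replaced by self-concordance when sampled Hessian-vector products are available. Write $\|\cdot\|_x$ for the norm given by $\nabla^2f(x)$, and $\|\cdot\|_{x,*}$ for its dual. We use two facts about standard self-concordant functions [18, Chapter 5]:

- If $r=\|x'-x\|_x<1$, then $(1-r)^2\nabla^2f(x)\preceq\nabla^2f(x')\preceq(1-r)^{-2}\nabla^2f(x)$.
- If $\|\nabla f(x)\|_{x,*}\le1/2$, then $f(x)-f^*\le\|\nabla f(x)\|_{x,*}^2$.

Modify Algorithm 2 by replacing each difference $g(x_k+s,\xi)-g(x_k,\xi)$ with $\nabla^2F(x_k,\xi)s$, and by replacing $\mu$ with

$$\mu_k=\frac1{10}\bigg(1+\frac{|d_k^T\bar g_k|}{\sqrt{d_k^T\bar y_k}}\bigg)^{-1}.$$

**Theorem 4.** *Let (A1) hold, and let $f$ be standard self-concordant, with positive definite Hessian and a minimizer. Suppose that there are $K\ge1$ and $\sigma\ge0$ such that, for all $x$ with $f(x)\le f(x_1)+1$, all $v$ and all $p\ge2$,*

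$$\|v^T\nabla^2F(x,\xi)v\|_{L_p}\le Kp\|v\|_x^2,\qquad\big\|\,\|g(x,\xi)-\nabla f(x)\|_{x,*}\big\|_{L_p}\le\sigma p .$$

*Let $\kappa^{-1}\nabla^2f(x_1)\preceq B_0\preceq\kappa\nabla^2f(x_1)$, $\delta\in(0,1)$ and $t=\ln(9R/\delta)$. If*

$$R\ge C\big(t+\ln(\kappa T)\big),\qquad T\ge C\big(K^2(n+t)+R\sigma^2t\big),$$

*then with probability at least $1-\delta$ the modified algorithm satisfies*

$$f(x_{R+1})-f^*\le\Delta_1e^{\Delta_1-R/C}+CR\sigma^2t/T .$$

*Proof.* For the analysis, make all rounds idle once an iterate leaves the stated sublevel set. Put $A_k=\nabla^2f(x_k)$. The sweeps satisfy the hypotheses of Lemma 3 with $\chi=1$.

Define $a_k,\zeta_k,\lambda_k$ and $\eta$ as in the proof of Theorem 2, using the norm of $A_k$. Then $R\eta^2\le1$. With probability at least $1-\delta$, the conclusion of Lemma 3 holds and every round that starts in the sublevel set satisfies

$$\|m_k-\nabla f(x_k)\|_{x_k,*}\le\eta,\qquad|\zeta_k|\le\eta,\qquad1/2\le\lambda_k\le2 .$$

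The step has local length at most $\sqrt2/10$. Along it, the Hessian therefore lies between $\frac23A_k$ and $\frac32A_k$, and (4.9) holds with $\mu_k$ in place of $\mu$. Since $1/(25(1+|a_k|))\le\mu_k\le1/10$,

$$\Delta_{k+1}\le\Delta_k-\frac{\min(a_k^2,1)}{200}+\frac{\eta^2}{10}.$$

By induction, the iterates never leave the sublevel set. Lemma 3 then gives at least $R/8$ good rounds.

In a good round, (4.10) and the second fact above give $a_k^2\ge\frac{c_0}{8}\min(\Delta_k,1)-4\eta^2$. With $\alpha=c_0/1600$ and $\phi(\Delta)=\Delta-\alpha\min(\Delta,1)$, it follows that

$$\Delta_{k+1}\le\phi(\Delta_k)+\eta^2\ \text{ in good rounds},\qquad \Delta_{k+1}\le\Delta_k+\eta^2\ \text{ in all rounds}.$$

The map $\phi$ is increasing and $1$-Lipschitz, and each application lowers $\Delta+\ln\Delta$ by at least $\alpha$. Hence $\Delta_{R+1}\le\Delta_1e^{\Delta_1-\alpha R/8}+R\eta^2$. □

The number of rounds needed is thus linear in $\Delta_1$ up to logarithmic terms, as for the damped Newton method.

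## 5. A LOWER BOUND

The next result shows that the sample size in Theorem 1 is necessary, up to a logarithm, in both $n$ and $K_2$. It adapts the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [4].

For $\nu\ge1$, let $\xi$ equal $1$ with probability $1/\nu$ and $0$ otherwise, and consider

$$F(x,\xi)=\nu\xi\big(\tfrac12x^TAx+m^Tx\big). \tag{5.1}$$

Here $\chi=1$, $K_2^2=\nu$, $\sigma=0$ and $\nabla f(0)=m$. We set $c(0)=0$.

**Theorem 5.** *Let $n\ge16$ and $m\neq0$. Consider any randomized method that knows $m$, draws $T$ samples, evaluates $g$ at no more than two points per sample, and returns a vector $u$. There is a matrix with $n^{-5}I\preceq A\preceq n^3I$ such that, on (5.1),*

$$\mathbb E\,c(u)\le\vartheta:=\frac{10}{n}\Big(\frac{2T}{\nu}+1\Big),\qquad\mathbb Ef(u)-f^*\ge(1-\vartheta)(f(0)-f^*).$$

*Proof.* Let $A=UU^T$, where $U$ is an $n\times n$ standard Gaussian matrix. Condition on the samples and on the randomness of the method. The method then sees at most $Q=2\sum_i\xi_i$ products with $A$. Count $u$ as one more query.

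Suppose first that $Q<n/2$. By orthogonalizing and adding queries if necessary, we may assume that there are exactly $Q+1$ orthonormal queries. Let $V_j$ be the span of the first $j$, and put

$$\Pi_j=\max_{0\ne v\in V_j}\frac{(m^Tv)^2}{v^TAv},\qquad\Pi_0=0 .$$

Given the first $j$ answers, the Schur complement $\tilde A$ of $A$ on $V_j^\perp$ is a standard Wishart matrix whose dimension and degrees of freedom both equal $d=n-j$; see [4]. This follows by induction from rotation invariance and the independence of a Wishart Schur complement from the pivot column.

Let $v$ be the next query. Block elimination gives a vector $r\in V_j^\perp$, determined by the answers so far, such that

$$m^TA^{-1}m=\Pi_j+r^T\tilde A^{-1}r,\qquad\Pi_{j+1}-\Pi_j=\frac{(r^Tv)^2}{v^T\tilde Av}.$$

If $r=0$, the increment vanishes. Otherwise,

$$\frac{\Pi_{j+1}-\Pi_j}{m^TA^{-1}m}\le\frac1{v^T\tilde Av}\cdot\frac{\|r\|^2}{r^T\tilde A^{-1}r}.$$

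The variable $v^T\tilde Av$ is chi-squared with $d$ degrees of freedom, and the second factor is chi-squared with one degree of freedom. By the Cauchy-Schwarz inequality, the product has mean at most $\sqrt3/(d-4)\le8/n$.

Since $c(u)\le\Pi_{Q+1}/(m^TA^{-1}m)$, summation gives $\mathbb Ec(u)\le8(Q+1)/n$. This bound is trivial when $Q\ge n/2$. Removing the conditioning gives $\mathbb Ec(u)\le8(2T/\nu+1)/n$.

Each diagonal entry of $A^{-1}$ is the reciprocal of a squared standard normal variable, so $\mathbb P(\operatorname{tr}A^{-1}>n^5)\le1/n$. Also $\mathbb P(\operatorname{tr}A>n^3)\le1/n$. Thus $A$ has the required spectrum with probability at least $7/8$, and some such $A$ satisfies the first claim. The second follows from $f(u)-f^*\ge(1-c(u))(f(0)-f^*)$. □

On this family, Theorem 1 with $B_1=n^{-5}I$ gives $\mathbb Ec(d)\ge1/8$ from $O(\nu n\ln(\nu n))$ samples. Theorem 5 shows that, for large $n$, every method needs $\Omega(\nu n)$. With $\nu=1$ it also shows that the term linear in $n$ in Theorem 2 cannot be removed.

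## 6. CONCLUSIONS

Same-sample gradient differences can remove ill-conditioning as well as the overall scale of the objective. For convex losses with a stable mean Hessian and sub-exponential curvature and noise, this takes a number of samples nearly linear in the dimension, and no asymptotic statistical accuracy is lost. The BFGS matrix is never required to approximate the Hessian. With the gradient frozen, the update solves an online least squares problem whose minimizers give good search directions.

The method freezes the point during each sweep, uses batches for the gradient and the step length, and has no momentum term. The results therefore do not cover the iterations of [19] or [23] themselves. It needs $O(n^2)$ memory, the constants and powers of $\chi$ have not been optimized, and we report no numerical experiments. It remains open whether the polynomial dependence on $\chi$ can be made logarithmic for a method of this type.

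## REFERENCES

[1] N. Agarwal, B. Bullins, E. Hazan, *Second-order stochastic optimization for machine learning in linear time*, J. Mach. Learn. Res. 18 (2017).

[2] K. S. Azoury, M. K. Warmuth, *Relative loss bounds for on-line density estimation with the exponential family of distributions*, Machine Learning 43 (2001), 211–246.

[3] J. Barzilai, J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal. 8 (1988), 141–148.

[4] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[5] R. H. Byrd, S. L. Hansen, J. Nocedal, Y. Singer, *A stochastic quasi-Newton method for large-scale optimization*, SIAM J. Optim. 26 (2016), 1008–1031.

[6] J. C. Duchi, F. Ruan, *Asymptotic optimality in stochastic optimization*, Ann. Statist. 49 (2021), 21–48.

[7] R. Frostig, R. Ge, S. M. Kakade, A. Sidford, *Competing with the empirical risk minimizer in a single pass*, COLT, 2015.

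[8] D. Goldfarb, Y. Ren, A. Bahamou, *Practical quasi-Newton methods for training deep neural networks*, NeurIPS, 2020.

[9] J. Guo, A. S. Lewis, *Rescaling nonsmooth optimization using BFGS and Shor updates*, arXiv:1802.06453, 2018.

[10] E. Hazan, A. Agarwal, S. Kale, *Logarithmic regret algorithms for online convex optimization*, Machine Learning 69 (2007), 169–192.

[11] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford, *Accelerating stochastic gradient descent for least squares regression*, COLT, 2018.

[12] R. Johnson, T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, NIPS, 2013.

[13] S. P. Karimireddy, S. U. Stich, M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413, 2018.

[14] W. M. Koolen, P. Grünwald, T. van Erven, *Combining adversarial guarantees and stochastic fast rates in online learning*, NIPS, 2016.

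[15] C. J. Li, W. Mou, M. J. Wainwright, M. I. Jordan, *ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm*, COLT, 2022.

[16] A. Mokhtari, A. Ribeiro, *Global convergence of online limited memory BFGS*, J. Mach. Learn. Res. 16 (2015), 3151–3181.

[17] S. Na, M. Dereziński, M. W. Mahoney, *Hessian averaging in stochastic Newton methods achieves superlinear convergence*, Math. Program. 201 (2023), 473–520.

[18] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

[19] F. Nikolovski, I. Stojkovska, *Scale invariant stochastic gradient method with momentum*, Matematički Bilten 47(2) (2023), 147–164.

[20] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. 22 (1994), 1679–1706.

[21] B. T. Polyak, A. B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim. 30 (1992), 838–855.

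[22] A. Rodomanov, *Global complexity analysis of BFGS*, arXiv:2404.15051, 2024.

[23] N. N. Schraudolph, J. Yu, S. Günter, *A stochastic quasi-Newton method for online convex optimization*, AISTATS, 2007.

[24] P. Sunehag, J. Trumpf, S. V. N. Vishwanathan, N. N. Schraudolph, *Variable metric stochastic approximation theory*, AISTATS, 2009.
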